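\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ex}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\bfX}{{\bf X}}
\newcommand{\bfY}{{\bf Y}}
\newcommand{\bfs}{{\bf s}}
\newcommand{\bft}{{\bf t}}
\newcommand{\bfz}{{\bf z}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\stp}{\stackrel{{\mathbb P}}{\rightarrow}}

\begin{document}
\title[Consistency of distance covariance for processes]
{A short consistency proof for the distance covariance of stochastic processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsui, Mikosch and Samorodnitsky estimate the distance covariance of two
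processes by reading $n$ pairs of paths at the points of $l_n$ Poisson
processes. We give a short elementary proof that the estimator is consistent
under their moment condition, for every sequence $l_n\to\infty$. The square
root of the estimator is an $L^2$-norm, and the triangle inequality separates
the roles of $n$ and $l_n$. One term in the original statement has to be
corrected; we also find the limit of the uncorrected statistic.
\end{abstract}
\keywords{Distance covariance, stochastic process, Poisson sampling, consistency}
\subjclass{Primary 62G20; Secondary 62M99 60F25}
\maketitle

\section{Distance covariance at Poisson points}\label{sec:1}

Let $X,Y$ be real-valued processes on $[0,1]$, defined on one probability space.
Since they will be evaluated at random times, we take them to be jointly
measurable in time and chance; c\`adl\`ag paths suffice. For a finite list
$\tau=(x_1,\ldots,x_m)$ of points in $[0,1]$ put
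$\bfX_\tau=(X(x_1),\ldots,X(x_m))'$, define $\bfY_\tau$ likewise, and let
\[
\Delta(\tau,\bfs,\bft)
=\E\big[\ex^{\ii\bfs'\bfX_\tau}\ex^{\ii\bft'\bfY_\tau}\big]
-\E\big[\ex^{\ii\bfs'\bfX_\tau}\big]\,\E\big[\ex^{\ii\bft'\bfY_\tau}\big],
\qquad \bfs,\bft\in\R^m .
\]
Fix $\alpha\in(0,2)$. By rotation and scaling, there is a constant $c_m>0$ for
which the weight $g_m(\bfs)=c_m|\bfs|^{-m-\alpha}$ satisfies
\begin{equation}\label{eq:weight}
\int_{\R^m}\big(1-\cos(\bfs'\bfz)\big)\,g_m(\bfs)\,d\bfs=|\bfz|^\alpha,
\qquad \bfz\in\R^m .
\end{equation}
Let $N$ be a unit rate Poisson process on $[0,1]$, independent of all paths and
identified with the list of its $N(1)$ points. We write $\E_N$ for integration
over $N$ alone. For complex functions $F,G$ of $(\tau,\bfs,\bft)$ set
\[
\langle F,G\rangle_\tau=\int_{\R^{2m}}F(\tau,\bfs,\bft)\,
\overline{G(\tau,\bfs,\bft)}\,g_m(\bfs)g_m(\bft)\,d\bfs\,d\bft,
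\qquad \|F\|^2=\E_N\langle F,F\rangle_N ,
\]
where the empty list contributes zero. The distance covariance with infinite
weights of Matsui, Mikosch and Samorodnitsky \cite[(1.2) and Section 3]{mms} is
\[
T(X,Y)=\|\Delta\|^2 .
\]

To estimate it, take iid copies $(X_i,Y_i)$ of $(X,Y)$ and, independently, iid
copies $N_k$ of $N$. Write
\[
a_{ij}(\tau)=|\bfX_{i,\tau}-\bfX_{j,\tau}|^\alpha,\qquad
b_{ij}(\tau)=|\bfY_{i,\tau}-\bfY_{j,\tau}|^\alpha .
\]
The estimator is modeled on the expression $I_1+I_2-2I_3$, where
\[
I_1=\E[a_{12}(N)b_{12}(N)],\quad I_2=\E[a_{12}(N)b_{34}(N)],\quad
I_3=\E[a_{12}(N)b_{13}(N)] .
\]
With $i,j,p,q$ ranging over $\{1,\ldots,n\}$, it is given by
\begin{equation}\label{eq:est}
\begin{split}
T_{n,l}&=\hat I_1+\hat I_2-2\hat I_3\\
&=\frac1l\sum_{k=1}^l\Big(\frac1{n^2}\sum_{i,j}a_{ij}b_{ij}
+\frac1{n^4}\sum_{i,j,p,q}a_{ij}b_{pq}
-\frac2{n^3}\sum_{i,j,q}a_{ij}b_{iq}\Big)(N_k).
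\end{split}
\end{equation}

\begin{theorem}\label{thm}
Suppose that
\begin{equation}\label{eq:mom}
\sup_{0\le x\le1}\E\big[|X(x)|^\alpha+|Y(x)|^\alpha+|X(x)Y(x)|^\alpha\big]<\infty .
\end{equation}
Then $T(X,Y)<\infty$, and $T_{n,l_n}\stp T(X,Y)$ for every sequence of integers
$l_n\to\infty$.
\end{theorem}

\begin{remark}
This is the consistency theorem of \cite{mms} (Proposition 3.1; all our
references are to the arXiv version), with one correction. The text of
\cite{mms} defines $\hat I_2$ as the empirical version of $I_2$, as we do. The
display in the proposition instead averages the two factors of $\hat I_2$ over
$k$ separately. In that form the statement is false; see
Section~\ref{sec:display}.
\end{remark}

The only earlier argument for Theorem~\ref{thm} that we know is the one in
\cite{mms}; the sequels \cite{dmmst,mmrt} study another functional, built from
$L^2$-distances between paths. That argument takes $\hat I_1,\hat I_2,\hat I_3$
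one at a time. It applies the strong law for $U$-statistics at fixed $l$,
chooses two auxiliary sequences, splits the Poisson processes into blocks, and
interpolates between blocks. As written, it reaches only those $l_n$ which follow
the constructed sequence. It also needs $I_1,I_3<\infty$, which \eqref{eq:mom}
does not ensure (Example~\ref{ex:inf}).

We keep the three terms together and take the square root. The result is a random
$L^2$-norm of a sample covariance. Jensen's inequality removes $l$ from the
sampling error, and a single truncation finishes the proof. The only limit
theorem of probability that we invoke is the law of large numbers for iid real
variables, and no result of \cite{mms} is used.

The ingredients are known. For one fixed list $\tau$, formula \eqref{eq:norm}
below is due to Sz\'ekely, Rizzo and Bakirov \cite{srb}, and the four-point
expression in \eqref{eq:inner} occurs in \cite{feu,janson}. Dependence measures
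are viewed as squared Hilbert norms of covariances in \cite{gbss,lyons,ssgf}.
Closest to our approach is \cite[Theorem 1]{dfg}, which obtains consistency of
such a squared norm from first moments of norms; there the norm is not random.
Lemma~\ref{lem:lln} is a case of the law of large numbers for Hilbert space valued
$U$-statistics (see \cite{bor}), and we prove it by the usual truncation and
Hoeffding's count of overlapping pairs \cite{hoe}. Monte Carlo averages of distance
covariances also appear in \cite{hh}. What we add is the use of the norm to
uncouple the paths from the Poisson processes under \eqref{eq:mom} alone.

Section~\ref{sec:2} contains the whole proof of Theorem~\ref{thm}.
Section~\ref{sec:3}, which the proof does not need, justifies our two comments on
the formulation in \cite{mms}.

\section{Consistency of the sample distance covariance}\label{sec:2}

\subsection{Representation as a norm}
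Introduce the bounded random functions
\[
h_{ij}(\tau,\bfs,\bft)=\tfrac12
\big(\ex^{\ii\bfs'\bfX_{i,\tau}}-\ex^{\ii\bfs'\bfX_{j,\tau}}\big)
\big(\ex^{\ii\bft'\bfY_{i,\tau}}-\ex^{\ii\bft'\bfY_{j,\tau}}\big),
\qquad \Delta_n=\frac1{n^2}\sum_{i,j}h_{ij}.
\]
Then $h_{ii}=0$ and, pointwise, $\E h_{ij}=\Delta$ for $i\ne j$. The function
$\Delta_n$ is the sample covariance corresponding to $\Delta$.

The product of the $\bfs$-factors of $h_{ij}$ and $\overline{h_{pq}}$ is
$O(|\bfs|^2\wedge1)$, so it is integrable against $g_m$. Its imaginary part is odd
in $\bfs$, and its real part is a signed sum of four terms of the form
$1-\cos(\bfs'\bfz)$. The same holds for the $\bft$-factors. Hence
\eqref{eq:weight} gives
\begin{equation}\label{eq:inner}
\langle h_{ij},h_{pq}\rangle_\tau=\tfrac14\,
(a_{iq}+a_{jp}-a_{ip}-a_{jq})(b_{iq}+b_{jp}-b_{ip}-b_{jq})(\tau).
\end{equation}
Among the sixteen products on the right, four have the same two index letters on
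$a$ and $b$, four have no common letter, and the eight with a minus sign have one
common letter. Averaging over $i,j,p,q$ therefore shows that
$\langle\Delta_n,\Delta_n\rangle_{N_k}$ is the $k$th summand in \eqref{eq:est}.
Together with the case $(p,q)=(i,j)$ of \eqref{eq:inner}, this proves:

\begin{lemma}\label{lem:rep}
Let $\|F\|_l^2=l^{-1}\sum_{k=1}^l\langle F,F\rangle_{N_k}$. Then
\begin{equation}\label{eq:norm}
T_{n,l}=\|\Delta_n\|_l^2 ,
\end{equation}
and $\|h_{12}\|^2=\E_N[a_{12}(N)b_{12}(N)]$.
\end{lemma}

Both $\|\cdot\|$ and $\|\cdot\|_l$ are $L^2$-norms for $\sigma$-finite measures
on the triples $(\tau,\bfs,\bft)$. The first measure is deterministic, and the
second depends only on $N_1,\ldots,N_l$.

\subsection{A moment bound}
Put $u_{ij}(x)=|X_i(x)-X_j(x)|^\alpha$ and $v_{ij}(x)=|Y_i(x)-Y_j(x)|^\alpha$.
As $\alpha/2<1$, we have $a_{ij}(\tau)\le\sum_{x\in\tau}u_{ij}(x)$ and
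$b_{ij}(\tau)\le\sum_{x\in\tau}v_{ij}(x)$. Given their number, the points of $N$
are iid uniform up to order, and $\E[N(1)(N(1)-1)]=\E[N(1)]=1$. Separating
distinct from equal points, we get
\begin{equation}\label{eq:poisson}
\E_N[a_{ij}(N)b_{pq}(N)]\le\int u_{ij}\int v_{pq}+\int u_{ij}v_{pq},
\end{equation}
with Lebesgue integrals over $[0,1]$. Taking square roots and using
Lemma~\ref{lem:rep},
\[
\|h_{12}\|\le\int u_{12}+\int v_{12}+1+\int u_{12}v_{12}.
\]
Now $u_{ij}\le2(|X_i|^\alpha+|X_j|^\alpha)$ and
$v_{pq}\le2(|Y_p|^\alpha+|Y_q|^\alpha)$. By \eqref{eq:mom} and the independence of
different copies, the means of $u_{ij}(x)$, $v_{pq}(x)$ and $u_{ij}(x)v_{pq}(x)$
are bounded uniformly in $x$ and the indices. Thus we have shown:

\begin{lemma}\label{lem:mom}
Condition \eqref{eq:mom} implies $\E\|h_{12}\|<\infty$.
\end{lemma}

\subsection{Convergence}

\begin{lemma}\label{lem:lln}
If $\E\|h_{12}\|<\infty$, then $\|\Delta\|<\infty$ and
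$\E\|\Delta_n-\Delta\|\to0$.
\end{lemma}

\begin{proof}
Minkowski's integral inequality $\|\E F\|\le\E\|F\|$ gives the first claim. For
$K>0$ split $h_{ij}=f_{ij}+r_{ij}$, where $f_{ij}=h_{ij}\ind(\|h_{ij}\|\le K)$.
Then
\[
\Delta_n-\Delta=\frac1{n^2}\sum_{i\ne j}(f_{ij}-\E f_{ij})
+\frac1{n^2}\sum_{i\ne j}(r_{ij}-\E r_{ij})-\frac{\Delta}{n}.
\]
At a fixed $(\tau,\bfs,\bft)$, the variables $f_{ij}$ and $f_{pq}$ are independent
unless $\{i,j\}$ meets $\{p,q\}$. This happens for at most $4n^3$ quadruples, so
the first term has mean square at most $4\E|f_{12}|^2/n$. Integrating over
$(\tau,\bfs,\bft)$ bounds its expected squared norm by $4K^2/n$. The second term
has expected norm at most $2\E\|r_{12}\|$, by Minkowski again. Hence
\[
\E\|\Delta_n-\Delta\|\le\frac{2K}{\sqrt n}
+2\,\E\big[\|h_{12}\|\,\ind(\|h_{12}\|>K)\big]+\frac{\|\Delta\|}{n},
\]
which tends to zero for $K=n^{1/4}$.
\end{proof}

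\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemmas~\ref{lem:mom} and~\ref{lem:lln}, $T(X,Y)=\|\Delta\|^2$ is finite. The
variable $\|\Delta\|_l^2$ is an average of $l$ iid variables with this mean, so
$\|\Delta\|_{l_n}\stp\|\Delta\|$. Since the $N_k$ are independent of the paths,
for every $l$,
\[
\E\big[\,\|\Delta_n-\Delta\|_l^2\;\big|\;(X_i,Y_i)_{i\le n}\big]
=\|\Delta_n-\Delta\|^2 .
\]
By \eqref{eq:norm}, the triangle inequality and the conditional Jensen inequality,
\[
\E\big|\,T_{n,l_n}^{1/2}-\|\Delta\|_{l_n}\big|
\le\E\|\Delta_n-\Delta\|_{l_n}\le\E\|\Delta_n-\Delta\|\to0 .
\]
Thus $T_{n,l_n}^{1/2}\stp\|\Delta\|$, and squaring completes the proof.
\end{proof}

\begin{remark}
The same notation gives a few further facts.\\
1. We used \eqref{eq:mom} only through $\E\|h_{12}\|<\infty$. Since
$\E\|h_{12}\|^2=I_1$, the theorem also holds whenever $I_1<\infty$.\\
2. If $\E\|h_{12}\|<\infty$, Fubini's theorem gives
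$T(X,Y)=\E\langle h_{12},h_{34}\rangle_N$. By \eqref{eq:inner} this equals
$I_1+I_2-2I_3$ when the three terms are finite, in agreement with
\cite[(3.3)]{mms}.\\
3. The distance covariance of the empirical law of the paths is $\|\Delta_n\|^2$.
By Lemma~\ref{lem:lln} it is also consistent under \eqref{eq:mom}.\\
4. If the $g_m$ are replaced by probability densities, no moments are needed. At
each $(\tau,\bfs,\bft)$ the sample covariance $\Delta_n$ converges a.s.\ to
$\Delta$, and $|\Delta_n|\le2$. Fubini's theorem and bounded convergence yield
$\|\Delta_n\|^2\to\|\Delta\|^2$ a.s., which is \cite[Proposition 2.7]{mms}.
\end{remark}

\section{The three terms of the estimator}\label{sec:3}

\subsection{Infinite terms}
Condition \eqref{eq:mom} controls the product $X(x)Y(y)$ only for $x=y$. For this
reason Theorem~\ref{thm} cannot be proved by passing to the limit in
$\hat I_1,\hat I_2,\hat I_3$ separately.

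\begin{example}\label{ex:inf}
Let $X=Z\,\ind_{[0,1/2)}$ and $Y=Z\,\ind_{[1/2,1]}$, where
$\E|Z|^\alpha<\infty=\E|Z|^{2\alpha}$. Then $XY\equiv0$, and \eqref{eq:mom} holds.
Let $M$ be Poisson with mean $1/2$ and $c=(\E M^{\alpha/2})^2>0$. For iid copies
$Z_i$ of $Z$,
\[
I_1=c\,\E|Z_1-Z_2|^{2\alpha},\qquad
I_3=c\,\E\big[|Z_1-Z_2|^\alpha|Z_1-Z_3|^\alpha\big].
\]
Restricting $Z_2,Z_3$ to a bounded set of positive probability shows that
$I_1=I_3=\infty$.
\end{example}

\subsection{The second term}\label{sec:display}
The statistic displayed in \cite[Proposition 3.1]{mms} is
\[
\widetilde T_{n,l}=\hat I_1+\hat J_X\hat J_Y-2\hat I_3,\qquad
\hat J_X=\frac1{l\,n^2}\sum_{k=1}^l\sum_{i,j}a_{ij}(N_k),
\]
with $\hat J_Y$ formed in the same way from the $b_{ij}$. Put
$\bar a(\tau)=\E[a_{12}(\tau)]$ and $\bar b(\tau)=\E[b_{12}(\tau)]$. Under
\eqref{eq:mom}, both $\bar a(N)$ and $\bar b(N)$ are at most a constant times
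$N(1)$, so $I_2=\E[\bar a(N)\bar b(N)]<\infty$.

\begin{proposition}\label{prop:display}
If \eqref{eq:mom} holds and $l_n\to\infty$, then
\[
\widetilde T_{n,l_n}\stp T(X,Y)-{\rm cov}\big(\bar a(N),\bar b(N)\big).
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm} it is enough to show that $\hat J_X\stp\E[\bar a(N)]$,
$\hat J_Y\stp\E[\bar b(N)]$ and $\hat I_2\stp I_2$. In each of these averages,
consider first the summands whose path indices are all different. Their
proportion tends to $1$. They are identically distributed, with the required limit
as their mean, and two of them are independent unless they share a path index or
the index $k$. After truncation at height $K$, their contribution has variance at
most $K^2(16/n+1/l_n)\to0$. The part cut off has small mean for large $K$,
uniformly in $n$. So their contribution converges in $L^1$ to the required limit.

All other summands vanish, except those of $\hat I_2$ in which $\{i,j\}$ meets
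$\{p,q\}$. These contribute between $0$ and $4\hat I_3/n$. By \eqref{eq:poisson},
\[
\frac1n\,\E\big[\hat I_3\,\big|\,(X_i,Y_i)_{i\le n}\big]
\le\Big(\frac1{n^2}\sum_{i,j}\int u_{ij}\Big)
\Big(\frac4n\max_{i\le n}\int|Y_i|^\alpha\Big)
+\frac1{n^4}\sum_{i,j,q}\int u_{ij}v_{iq}.
\]
The first factor has bounded mean. The second tends to zero in probability,
because the variables $\int|Y_i|^\alpha$ are iid and integrable. The last term
has mean $O(1/n)$. The conditional Markov inequality now gives $\hat I_3/n\stp0$.
\end{proof}

Under \eqref{eq:mom}, the displayed statistic is therefore consistent exactly when
$\bar a(N)$ and $\bar b(N)$ are uncorrelated. This can fail even for bounded
independent processes.

\begin{example}
Let $X\equiv\xi$ and $Y\equiv\eta$, where $\xi,\eta$ are independent and uniform on
$\{0,1\}$. Then $T(X,Y)=0$ and $\bar a(N)=\bar b(N)=N(1)^{\alpha/2}/2$. Hence
\[
\widetilde T_{n,l_n}\stp-\tfrac14\,{\rm var}\big(N(1)^{\alpha/2}\big)<0 .
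\]
\end{example}

\begin{thebibliography}{99}

\bibitem{bor} {\sc Borovskikh, Yu.V.} (1996)
{\em $U$-Statistics in Banach Spaces.} VSP, Utrecht.

\bibitem{dmmst} {\sc Dehling, H., Matsui, M., Mikosch, T., Samorodnitsky, G. and
Tafakori, L.} (2018) Distance covariance for discretized stochastic processes.
arXiv:1806.09369.

\bibitem{dfg} {\sc Diz-Castro, D., Febrero-Bande, M. and Gonz\'alez-Manteiga, W.}
(2026) Kernel-based independence and mean independence tests for weakly dependent
data. arXiv:2604.28104.

\bibitem{feu} {\sc Feuerverger, A.} (1993) A consistent test for bivariate
dependence. {\em Int. Stat. Rev.} {\bf 61}, 419--433.

\bibitem{gbss} {\sc Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B.}
(2005) Measuring statistical dependence with Hilbert--Schmidt norms. In
{\em Algorithmic Learning Theory}, Springer, Berlin, 63--77.

\bibitem{hoe} {\sc Hoeffding, W.} (1948) A class of statistics with asymptotically
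normal distribution. {\em Ann. Math. Statist.} {\bf 19}, 293--325.

\bibitem{hh} {\sc Huang, C. and Huo, X.} (2017) A statistically and numerically
efficient independence test based on random projections and distance covariance.
arXiv:1701.06054.

\bibitem{janson} {\sc Janson, S.} (2019) On distance covariance in metric and
Hilbert spaces. arXiv:1910.13358.

\bibitem{lyons} {\sc Lyons, R.} (2013) Distance covariance in metric spaces.
{\em Ann. Probab.} {\bf 41}, 3284--3305. Errata: {\bf 46} (2018), 2400--2405, and
{\bf 49} (2021), 2668--2670.

\bibitem{mmrt} {\sc Matsui, M., Mikosch, T., Roozegar, R. and Tafakori, L.} (2021)
Distance covariance for random fields. arXiv:2107.03162.

\bibitem{mms} {\sc Matsui, M., Mikosch, T. and Samorodnitsky, G.} (2017) Distance
covariance for stochastic processes. {\em Probab. Math. Statist.} {\bf 37},
355--372. arXiv:1703.10283.

\bibitem{ssgf} {\sc Sejdinovic, D., Sriperumbudur, B., Gretton, A. and
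Fukumizu, K.} (2013) Equivalence of distance-based and RKHS-based statistics in
hypothesis testing. {\em Ann. Statist.} {\bf 41}, 2263--2291.

\bibitem{srb} {\sc Sz\'ekely, G.J., Rizzo, M.L. and Bakirov, N.K.} (2007) Measuring
and testing dependence by correlation of distances. {\em Ann. Statist.} {\bf 35},
2769--2794.

\end{thebibliography}
\end{document}
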